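\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}

\title{\textbf{Identification of the Discount Factor in Dynamic Discrete Choice Models with Unknown Beliefs about Aggregate States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when restrictions on payoffs separate impatience from beliefs. Agents have an individual state with a known law of motion, and unknown beliefs about an aggregate state. Suppose first that the aggregate state takes $m$ values, all observed, and that the same linear restrictions apply at each value. A rank $d$, computable without choice data, then decides identification. In logit models that satisfy a nondegeneracy condition, and for almost all parameters, the discount factor and the subjective transition matrix are point identified if $d>m$ and identified up to a finite set if $d=m$. If $d<m$, the discount factor is not even locally identified. Restrictions that only compare payoffs across aggregate states never bound it from above. We then allow an arbitrary unobserved aggregate process. If payoffs are additively separable and linear in a continuous permanent trait with ordered slopes, one cross-section identifies the discount factor in the logit model, under conditions on state dependence. In binary models with switching costs and a trait with full support, the shock distribution can be unknown as well.
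\end{abstract}

\section{Introduction}

An agent who appears to care little about the future may be impatient, or may expect a different future from the one the researcher attributes to her. Identification results for the discount factor $\beta$ usually exclude the second explanation by equating beliefs with observed transition frequencies. This is harmless for a lagged action or a permanent trait. It is a strong assumption for prices, policies, and other aggregate states, about which agents may be mistaken \citep{manski} and of which the researcher sees one short history.

\citet{hks}, henceforth HKS, show that linear and shape restrictions on payoffs confine $\beta$ to the solutions of polynomial equations and inequalities. The coefficients depend on the transition law, and their application to crop choice shows how much this matters. They estimate the law of an aggregate profitability index from 16 annual transitions. One type of farmer has identified set $[0.681,0.848]$ when this estimate is smoothed and $[0.459,0.629]$ when it is not. We ask whether payoff restrictions can identify $\beta$ when beliefs about the aggregate state are left unknown.

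We obtain three results. The first is negative. Call a value of the aggregate state a regime. Restrictions on payoff differences across regimes, such as exclusion, monotonicity, or concavity in an aggregate variable, never bound $\beta$ from above, even if the payoff of one action is known (Proposition \ref{prop:upper}). Any evidence of impatience drawn from them rests on the assumed beliefs. In the crop application, the identified set becomes approximately $[0.034,1)$.

The second and main result is that restrictions across individual states within a regime can identify both $\beta$ and the whole subjective transition matrix $P$. Suppose that there are $m$ regimes, that each is observed, and that the individual state has a known law that does not depend on the regime. Then $\beta P$ solves a matrix polynomial equation with known coefficients, and a testable rank condition makes the solution unique (Proposition \ref{prop:matrix}). We determine how many restrictions are needed. Their effective number $d$ is a difference of two ranks. For almost all parameters of a nondegenerate logit model, $(\beta,P)$ is point identified if $d\geq m+1$, the identified set is finite if $d=m$, and $\beta$ is not locally identified if $d<m$ (Proposition \ref{prop:main}). For every $m$, an example shows that $m+1$ cannot be lowered to $m$. The result uses neither finite dependence, nor a payoff normalization, nor any observed transition between regimes.

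The third result drops the finite set of regimes. The aggregate state may be unobserved and nonstationary, and agents may fear events that never occur. Suppose that payoffs are additively separable and linear in a continuous permanent trait, with slopes ordered across actions. In the logit model, a single cross-section then identifies $\beta$, under two conditions on how choices affect future states and payoffs. In binary models with switching costs, a trait with full support identifies $\beta$ without knowledge of the shock distribution (Proposition \ref{prop:single}).

\subsection{Related literature}

\citet{rust} and \citet{mt} establish that choice probabilities do not reveal $\beta$ when payoffs are unrestricted. \citet{ad} add exclusion restrictions, \citet{ksss} linearity in parameters, and HKS general linear restrictions. \citet{lla} use time variation within a finite window, and \citet{llb} use variation across environments in games. In all of these results the researcher knows the transition law that agents use. See \citet{rr} for a recent survey.

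The closest work on beliefs is \citet{ahx}, who identify subjective transition probabilities with the discount factor held fixed. In their infinite-horizon model, identification comes from a second state variable about which beliefs are correct, and we borrow this division of the state. \citet{amag} identify biased beliefs about rivals in games. Euler equation methods \citep{kss,dv} avoid specifying the aggregate process, but they rely on rational expectations to average out forecast errors. We are not aware of an earlier characterization of when payoff restrictions identify the discount factor and beliefs together.

Our argument has a parallel in finance. Agents in different individual states hold different claims on next period's regime, so their choices reveal $\beta P$ much as option prices reveal state prices \citep{bl}. \citet{ross} separates a state price matrix into discounting and beliefs. The limits used in Section \ref{sec:single}, which make future choices deterministic, follow \citet{taber} and \citet{hn}. Our mathematical tools are the theory of matrix polynomials \citep{gant} and a transcendence theorem of \citet{ax}.

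Section \ref{sec:finite} treats finitely many regimes, and Section \ref{sec:examples} gives examples. Section \ref{sec:single} treats arbitrary aggregate processes. Section \ref{sec:land} returns to crop choice, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Identification with Finitely Many Regimes}\label{sec:finite}

We write $I$ for an identity matrix, $\one$ for a vector of ones, and $\rk$ for rank. A vector is \emph{constant} if it is a multiple of $\one$.

\subsection{Framework and assumptions}

An infinitely lived agent with discount factor $\beta\in[0,1)$ chooses an action $k\in\{1,\ldots,K\}$ in each period. She has an individual state $y\in\{1,\ldots,n\}$ and faces a regime $w\in\{1,\ldots,m\}$. Action $k$ pays $u_k(y,w)+\varepsilon_k$. The shock vector is independent of the states and i.i.d.\ over time, with finite mean and a known positive density.

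After action $k$, the individual state moves according to an $n\times n$ stochastic matrix $F_k$, known to both the agent and the researcher. The agent believes that the regime moves independently of her actions and individual state, according to an $m\times m$ stochastic matrix $P$. The researcher does not know $P$, which need not be the true law. The data are the conditional choice probabilities (CCPs) $p_k(y,w)$ for all $k$, $y$, and $w$. One large cross-section in each regime reveals them.

The integrated and choice-specific value functions satisfy $V(y,w)=\mathbb{E}\max_k\{v_k(y,w)+\varepsilon_k\}$ and
\[
v_k(y,w)=u_k(y,w)+\beta\sum_{y',w'}F_k(y,y')P(w,w')V(y',w').
\]
The difference $\psi_k\coloneqq V-v_k$ is a known function of the CCPs \citep{hm,am}. Arrange $V$ as an $n\times m$ matrix with one column per regime. Stack the $u_k$ and the $\psi_k$ over actions into $nK\times m$ matrices $U$ and $\Psi$, and define
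\[
B\coloneqq\beta P,\qquad
E\coloneqq\begin{bmatrix}I\\ \vdots\\ I\end{bmatrix},\qquad
F\coloneqq\begin{bmatrix}F_1\\ \vdots\\ F_K\end{bmatrix}.
\]
Then $(\beta,P,U)$ generates the CCPs if and only if, for some $V$,
\begin{equation}\label{eq:model}
U+\Psi=EV-FVB\T .
\end{equation}
For the ``if'' part, note that \eqref{eq:model} gives $v_k=V-\psi_k$. These values produce the observed CCPs and have expected maximum $V$, so $V$ solves the Bellman equation.

Given a set $\UU$ of admissible payoffs, the \emph{identified set} consists of the pairs $(\wt\beta,\wt P)$ that generate the CCPs together with some $\wt U\in\UU$. The true parameters are $(\beta,P,U)$, with $U\in\UU$.

\subsection{Restrictions across regimes}

Adding the same vector to every row of $B$ changes continuation values by an amount that does not depend on the regime. A payoff change that does not depend on the regime can offset it.

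\begin{lemma}\label{lem:shift}
Suppose $(\beta,P,U,V)$ satisfies \eqref{eq:model}. Let $\xi\in\R^m$ be such that $\wt B\coloneqq B+\one\xi\T$ is nonnegative and $\wt\beta\coloneqq\beta+\one\T\xi\in(0,1)$. For any $v\in\R^n$, let
\[
h\coloneqq(E-\wt\beta F)v-FV\xi .
\]
Then $(\wt\beta,\wt B/\wt\beta,U+h\one\T)$ generates the same CCPs.
\end{lemma}

\begin{proposition}\label{prop:upper}
Suppose $\UU$ is closed under adding $h\one\T$ for every $h\in\R^{nK}$ whose block for action $K$ is zero. Then the identified set of $\beta$ is an interval with right endpoint one.
\end{proposition}

The hypothesis allows $u_K$ to be known. It also allows any equalities or inequalities in the differences $u_k(y,w)-u_k(y,w')$. It therefore covers exclusion of an aggregate variable, monotonicity and concavity in it, and zero or signed cross-differences between it and another variable.

\subsection{Identification of $\beta$ and $P$ by restrictions within regimes}

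We now add restrictions that compare individual states or actions in the same regime.

\begin{assumption}\label{as:R}
The set $\UU$ is defined by $RU=C$, for a known $r\times nK$ matrix $R$ and a known $r\times m$ matrix $C$, together with any number (possibly zero) of known linear equalities in the differences between columns of $U$.
\end{assumption}

Let $A_0\coloneqq RE$, $A_1\coloneqq RF$, and $Y\coloneqq C+R\Psi$. Multiplying \eqref{eq:model} by $R$ gives
\begin{equation}\label{eq:sylv}
A_0V-A_1VB\T=Y .
\end{equation}
Write $A(\lambda)\coloneqq A_0-\lambda A_1$ and $q\coloneqq\max_{\lambda\in\CC}\rk A(\lambda)$. Let $\Lambda$ be the finite set of complex $\lambda$ at which $\rk A(\lambda)<q$. The \emph{effective number of restrictions} is
\begin{equation}\label{eq:d}
d\coloneqq\rk[A_0,A_1]-q .
\end{equation}
It depends only on $R$ and $F$. Of the $r$ restrictions, $q$ are spent on determining $V$. Another $r-\rk[A_0,A_1]$ constrain the CCPs without involving $V$ or $B$. This leaves $d$.

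\begin{lemma}\label{lem:N}
There is a real $(r-q)\times r$ polynomial matrix $N(\lambda)=\sum_jN_j\lambda^j$ such that, for every $\lambda\in\CC$,
\[
N(\lambda)A(\lambda)=0,\qquad \rk N(\lambda)=r-q,\qquad \rk\bigl(N(\lambda)A_1\bigr)=d .
\]
\end{lemma}

Define $H(\lambda)=\sum_jH_j\lambda^j\coloneqq N(\lambda)Y$, which is known from the data. Its column $w$ holds the identifying polynomials that one would obtain, in the manner of HKS, by treating regime $w$ as permanent. Equation \eqref{eq:sylv} can be written as $Y=A(\lambda)V+A_1V(\lambda I-B\T)$. Hence
\begin{equation}\label{eq:factor}
H(\lambda)=G(\lambda)(\lambda I-B\T),\qquad G(\lambda)=\sum_jG_j\lambda^j\coloneqq N(\lambda)A_1V .
\end{equation}

\begin{assumption}\label{as:rank}
$G(\lambda)$ has rank $m$ for every complex $\lambda$ with $|\lambda|<1$.
\end{assumption}

This assumption can be checked from the CCPs. By \eqref{eq:factor}, each $m\times m$ minor of $H$ is $\det(\lambda I-B)$ times the corresponding minor of $G$. Assumption \ref{as:rank} therefore holds if and only if the greatest common divisor of these minors of $H$ is nonzero and has exactly $m$ roots, with multiplicity, in the open unit disk. The largest real one among these roots is then $\beta$.

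\begin{proposition}\label{prop:matrix}
Suppose Assumption \ref{as:R} holds.

(a) If $(\wt\beta,\wt P)$ is in the identified set, then $\wt B=\wt\beta\wt P$ solves
\begin{equation}\label{eq:solvent}
\sum_jH_j(\wt B\T)^j=0 .
\end{equation}
The converse holds if $RU=C$ is the only restriction and $\wt B$ has no eigenvalue in $\Lambda$.

(b) Under Assumption \ref{as:rank}, $B$ is the only solution of \eqref{eq:solvent} with spectral radius below one. Hence $\beta$ is point identified, and so is $P$ if $\beta>0$. If also $\rk A(\lambda)=n$ at each eigenvalue of $B$, then $U$ is point identified.
\end{proposition}

\textit{Proof sketch.} By \eqref{eq:factor}, the left side of \eqref{eq:solvent} equals $\sum_jG_j(\wt B-B)\T(\wt B\T)^j$. In a basis that makes $\wt B\T$ triangular, this is a triangular linear system in $\wt B-B$. Its diagonal blocks are the values of $G$ at the eigenvalues of $\wt B$, which are injective.

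\begin{remark}[Estimation from a short panel]
The derivative of the left side of \eqref{eq:solvent} with respect to $\wt B\T$ at the truth is $X\mapsto\sum_jG_jX(B\T)^j$. It is injective under Assumption \ref{as:rank}, by Lemma \ref{lem:tri} in the Appendix. Suppose $P$ has positive entries and $0<\beta<\bar\beta<1$. Minimizing the norm of \eqref{eq:solvent} over $\wt\beta\leq\bar\beta$ and stochastic $\wt P$ is then a regular minimum distance problem \citep[Theorems 2.1 and 3.2]{nm}. The estimator inherits the parametric rate and asymptotic normality of the estimated CCPs, with the number of periods fixed.
\end{remark}

\begin{remark}[Regime-specific scales]
Suppose $C=0$ and the shocks in regime $w$ are multiplied by an unknown $\sigma_w>0$. Dividing column $w$ of \eqref{eq:model} by $\sigma_w$ gives the same equations with $B(w,w')$ replaced by $B(w,w')\sigma_{w'}/\sigma_w$. Under Assumption \ref{as:rank} for the rescaled system, this matrix is identified. If $\beta>0$ and $P$ is irreducible, its Perron root is $\beta$ and its Perron vector is $(1/\sigma_w)_w$. Thus $\beta$ and $P$ remain identified, as in \citet{ross}. If agents adjust for aggregate risk in other ways, $P$ should be read as a risk-adjusted belief \citep{bhs}.
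\end{remark}

\subsection{The number of restrictions needed}

Assumption \ref{as:rank} involves the value function, which is endogenous. We now give conditions on primitives.

\begin{assumption}\label{as:logit}
(a) The shocks are independent type-I extreme value with mean zero and unit scale. (b) For at least one pair $(\beta,P)$, the value functions $\{V(\beta,P,U):U\in\UU\}$ do not all lie in an affine hyperplane of $\R^{n\times m}$.
\end{assumption}

We call the model \emph{nondegenerate} if (b) holds. The condition excludes, for example, two states that are copies of each other. It is verified by exhibiting $nm+1$ affinely independent value functions, and Lemma \ref{lem:nondeg} gives simple sufficient conditions. Below, ``almost every'' refers to Lebesgue measure on the product of $[0,1)$, the set of stochastic matrices, and the affine space $\UU$.

\begin{proposition}\label{prop:main}
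Suppose Assumptions \ref{as:R} and \ref{as:logit} hold. For almost every $(\beta,P,U)$, the following statements are true.

(a) If $d\geq m+1$, then Assumption \ref{as:rank} holds, and $\beta$ and $P$ are point identified. If also $q=n$, then $U$ is point identified.

(b) If $d=m$, then the identified set of $(\beta,P)$ is finite.

(c) If $d<m$, then the identified set of the discount factor contains an open interval around $\beta$.

Moreover, for every $m$ there is a model satisfying both assumptions with $d=m$ in which $\beta$ fails to be point identified on a nonempty open set of parameters.
\end{proposition}

Only the true parameters are required to be generic. The competing parameters are arbitrary. Equalities across regimes do not enter $d$, so they leave the threshold unchanged as long as the model stays nondegenerate.

The obstacle in the proof is that restrictions on $U$ confine $V$ to a curved set whose dimension can be far below $nm$. A property of almost all matrices $V$ could fail on all of that set. The next lemma excludes this for polynomial properties. In a logit model, value functions that obey no affine identity obey no polynomial identity.

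\begin{lemma}\label{lem:ax}
Suppose Assumptions \ref{as:R} and \ref{as:logit} hold. Let $\Theta(\beta,V)$ be a real polynomial such that $\Theta(\beta,\cdot)$ is nonzero for each $\beta\in[0,1)$. Then $\Theta(\beta,V(\beta,P,U))\neq0$ for almost every $(\beta,P,U)$.
\end{lemma}

\textit{Proof sketch of Proposition \ref{prop:main}.} The rank condition fails only if $N(\lambda)A_1V\xi=0$ for some $\lambda$ and $\xi\neq0$. This imposes $d$ conditions on $V$, while $\lambda$ and the direction of $\xi$ supply $m$ free parameters. When $d>m$, such $V$ lie in the zero set of a nonzero polynomial, and Lemma \ref{lem:ax} applies. When $d=m$, the same count shows that every competing $\wt B$ has the form in Lemma \ref{lem:shift}, and only finitely many of these survive. When $d<m$, a continuum survives.

\section{Examples of Restrictions within Regimes}\label{sec:examples}

We first give two sufficient conditions for nondegeneracy.

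\begin{lemma}\label{lem:nondeg}
In the logit model, either of the following conditions implies Assumption \ref{as:logit}(b).

(i) $\UU$ contains a line, indexed by $t\in\R$, along which the differences between $u_2,\ldots,u_K$ stay fixed and
\[
u_1(x)-\log\sum_{k\geq2}e^{u_k(x)}=a_x+b_xt ,\qquad x=(y,w),
\]
where $b_x\neq0$ and $(a_x,b_x)\neq\pm(a_{x'},b_{x'})$ for $x\neq x'$.

(ii) The individual state is $y=(s,z)$, and $\UU$ consists of all payoffs that do not depend on $z$, with or without the normalization $u_K=0$. For each $s$, the vectors
\[
f(s,z)\coloneqq\Pr(s'=\cdot\mid s,z,k=1)-\Pr(s'=\cdot\mid s,z,k=K)
\]
are distinct across $z$.
\end{lemma}

Condition (i) holds if action 1 has a free intercept and some admissible payoff gives it a different static logit probability at each state.

\begin{example}[Exclusion of an individual variable]
Suppose $u_K$ is known and the other restrictions are $\sum_{k<K}R_ku_k(\cdot,w)=C_w$. The rows of $[A_0,A_1]$ for $u_K$ are $[I,F_K]$. Hence $q=n$, and row reduction gives
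\begin{equation}\label{eq:dnorm}
d=\rk\sum_{k<K}R_k(F_k-F_K).
\end{equation}
Take $K=2$ and $u_2=0$ in the setting of Lemma \ref{lem:nondeg}(ii). Then $d$ is the dimension spanned by the differences between rows $(s,z)$ and $(s,z')$ of $F_1-F_2$. It counts the independent ways in which $z$ alters the effect of the choice on the next state. With $m+1$ such ways, $\beta$, $P$, and $U$ are point identified for almost all parameters.
\end{example}

\begin{example}[Entry with unknown scrap value]\label{ex:entry}
Consider the entry model in Section 5 of HKS, with action 1 being active and action 2 inactive. Let $y=(s_v,s_c,a_-)$, where $a_-$ is the lagged action. The firm-level profit and cost shifters $s_v$ and $s_c$ take $n_v$ and $n_c$ values and follow independent exogenous chains. Assume that their joint transition matrix $T$ is invertible. Variable profit $\pi(s_v,w)$ is known and takes distinct values across $s_v$. The fixed cost, entry cost, and scrap value are arbitrary functions of $(s_c,w)$, and staying inactive pays zero. Varying the fixed cost verifies Lemma \ref{lem:nondeg}(i).

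Let $L$ have full row rank $l=n_c(n_v-1)$, with null space the functions of $s_c$. The restrictions apply $L$ to the three unknown payoff blocks and $I$ to the fourth. For $|\lambda|<1$, the null space of $A(\lambda)$ consists of the vectors that vanish at $a_-=2$ and depend only on $s_c$ at $a_-=1$. So $q=n_vn_c+l$. The range of $[A_0,A_1]$ is cut out by the $l$ equations that set $L$ times the cross-difference in $(k,a_-)$ to zero, so it has dimension $n_vn_c+2l$. Thus $d=n_c(n_v-1)$.

Here the identifying equation is linear. Let $\Delta$ collect $\psi_2-\psi_1$ at $a_-=1$, and let $S$ collect $\psi_2$ at $a_-=1$ minus $\psi_2$ at $a_-=2$, with one column per regime. Since $V|_{a_-=1}-V|_{a_-=2}$ is $S$ plus the scrap value, which $LT$ annihilates,
\begin{equation}\label{eq:reg}
L(\Delta-\pi)=LTS\,B\T .
\end{equation}
By Lemma \ref{lem:ax}, $LTS$ has rank $m$ for almost all parameters if $d\geq m$. Each row of $B$ is then the coefficient vector of a cross-sectional regression, and its sum is $\beta$. A $3\times3$ grid of shifters identifies $\beta$ and beliefs about as many as six regimes, although the costs are not identified.
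\end{example}

\begin{example}[Homogeneity in a permanent trait]\label{ex:homog}
Let $K=2$, $u_2=0$, and $y=(z,a_-)$, where the scalar $z$ is permanent and takes $n_z\geq3$ values. Suppose $u_1=\alpha(a_-,w)+\zeta(a_-,w)z$ with $\alpha$ and $\zeta$ unknown. Lemma \ref{lem:nondeg}(i) applies, and \eqref{eq:dnorm} gives $d=n_z-2$. Equation \eqref{eq:reg} holds with $\pi=0$, $T=I$, and $L$ taking second divided differences in $z$. Hence $m+2$ values of the trait identify $(\beta,P)$ for almost all parameters. By Proposition \ref{prop:main}(c), fewer do not.
\end{example}

\section{Identification with an Arbitrary Aggregate Process}\label{sec:single}

Example \ref{ex:homog} needs more values of the trait as the number of regimes grows. This section shows that an interval of values suffices for any aggregate process, even when only one date is observed.

\subsection{Framework and assumptions}

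The aggregate state $\omega$ now lies in an arbitrary measurable space, and beliefs are a Markov kernel $P(\omega,d\omega')$. Because $\omega$ can include the date, the history, and any news received, this covers nonstationarity and learning. The researcher knows neither the space, nor $P$, nor the current state $\omega_0$. An agent has a state $y\in\{1,\ldots,n\}$ with known transition matrices $F_k$, and a permanent trait $z\in\R$. The data are $p_k(y,z,\omega_0)$ for all $k$, all $y$, and $z$ in a set $\mathcal Z$.

\begin{assumption}\label{as:single}
(a) Payoffs are $u_k(y,z,\omega)=c_k(y)+\alpha_k(\omega)+\zeta_k(\omega)z$, where $c_k$ and the measurable functions $\alpha_k,\zeta_k$ are unknown. The difference $\zeta_1-\zeta_K$ is positive and bounded, and $\zeta_1>\zeta_k>\zeta_K$ for $1<k<K$.
(b) If $F_1v=\cdots=F_Kv$, then $v$ is constant.
\end{assumption}

Part (a) combines two restrictions considered by HKS: a zero cross-difference between $y$ and the other states, and a component homogeneous of degree one. Part (b) holds if $y$ is the lagged action. It also holds if one action resets a machine's age and the other raises it by one up to a cap.

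For $v\in\R^n$, let $\osc(v)\coloneqq\max_yv(y)-\min_yv(y)$. Choices depend only on relative values. These are defined by
\begin{equation}\label{eq:rel}
v_k(\cdot,z,\omega)=u_k(\cdot,z,\omega)+\beta F_k\int V(\cdot,z,\omega')P(\omega,d\omega')
\end{equation}
and $V=\mathbb{E}\max_k\{v_k+\varepsilon_k\}$, less its value at $y=1$. The expected maximum is monotone and commutes with adding a constant. This recursion is therefore a $\beta$-contraction in $\sup_\omega\osc$, and its unique bounded solution satisfies $\osc(V)\leq\max_k\osc(c_k)/(1-\beta)$.

Let $g_k\coloneqq(I-\beta F_k)^{-1}c_k$. Up to a constant, $g_1-g_K$ is the gain from taking action 1 forever rather than action $K$ forever.

\subsection{Identification of $\beta$ from one cross-section}

\begin{proposition}\label{prop:single}
Suppose Assumption \ref{as:single} holds.

(a) Let the shocks be logit and let $\mathcal Z$ contain an open interval. If $g_1-g_K$ is not constant, then $\beta$ is point identified. When $K=2$, this condition holds if and only if the observed CCPs depend on $y$, and if it fails, every discount factor is consistent with the data.

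(b) Let $K=2$ and $\mathcal Z=\R$. Let the distribution function $\Phi$ of $\varepsilon_2-\varepsilon_1$ be unknown, continuous, and strictly increasing, with finite mean. Suppose two values of $y$ have the same rows in $F_1$ and the same rows in $F_2$, but different CCPs. Then $\beta$ is point identified, and $\Phi$ is identified up to location and scale.
\end{proposition}

\textit{Proof sketch.} As $z\to\infty$, the agent expects to take action 1 forever, whatever her beliefs. As $z\to-\infty$, she expects to take action $K$. The vector $v_1-v_K$ therefore has two parallel asymptotes in $z$, whose intercepts $\ell^+,\ell^-\in\R^n$ do not involve $P$. They satisfy
\begin{equation}\label{eq:parity}
(I-\beta F_K)^{-1}\ell^+=(I-\beta F_1)^{-1}\ell^- ,
\end{equation}
which, with the asymptotes for the other actions, determines $\beta$. In (a), the log odds are analytic in $z$, so an interval determines the asymptotes. In (b), the two states determine $\Phi$ up to a periodic distortion, which the asymptotes rule out.

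In an entry model, $y$ is the lagged action, and the condition in (b) says that the sunk cost $\kappa$, the entry cost less the scrap value, is nonzero. Equation \eqref{eq:parity} then gives
\[
\beta=\frac{\ell^+(y)-\ell^-(y)}{\kappa},\qquad \kappa=\ell^+(1)-\ell^+(2).
\]
Incumbency saves the entry cost for a firm that is sure to be active next period, and it yields the scrap value for a firm that is sure to be inactive. The gap between the two is a riskless amount $\kappa$ received one period later.

Proposition \ref{prop:single} has no exceptional null set. However, it relies on analytic continuation or on limits in $z$, and we claim no rate of estimation for it.

\section{Application: Agricultural Land Use}\label{sec:land}

HKS study a logit model of the choice between corn and soybeans, with the lagged crop as the individual state and three profitability regimes. They set the soybean payoff to zero and require the payoff of corn after corn to be nondecreasing in the regime. These restrictions satisfy the hypothesis of Proposition \ref{prop:upper}.

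We compute the identified set for their partial rotators from the rounded CCPs that they report. In the low, medium, and high regimes, the probability of corn after corn is $p^c=(0.385,0.431,0.416)$, and that of corn after soybeans is $p^s=(0.995,0.972,0.976)$. By \eqref{eq:model}, the payoff of corn after corn is
\[
\log\frac{p^c_w}{1-p^c_w}+\beta\sum_{w'}P(w,w')\log\frac{1-p^c_{w'}}{1-p^s_{w'}} .
\]
The first term equals $(-0.468,-0.278,-0.339)$, and the logarithm in the sum equals $(4.81,3.01,3.19)$. With $P$ unknown, the sum can take any value in $[3.01,4.81]$, separately for each $w$. Monotonicity can therefore be met if and only if $1.80\,\beta\geq0.061$. The identified set is approximately $[0.034,1)$.

The rejection of $\beta=0$ survives, as HKS observe. Nearly all the remaining information in $[0.681,0.848]$ comes from equating beliefs with the estimated transition matrix. Example \ref{ex:homog} shows what could replace that assumption. If the corn payoff is affine in a permanent soil quality index, five quality levels identify $\beta$ and $P$ for almost all parameters.

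\section{Conclusion}\label{sec:concl}

Whether payoff restrictions separate impatience from beliefs depends on which payoffs they compare. Comparisons across regimes give at most a lower bound on the discount factor. Comparisons within regimes generically identify both the discount factor and beliefs in nondegenerate logit models, once their effective number exceeds the number of regimes. Under the conditions of Section \ref{sec:single}, the discount factor is identified with no model of the aggregate process. Throughout, agents share their beliefs and know the law of their individual state, which does not vary with the regime. The last condition generally fails in games with a few large players, and the threshold for such games remains open.

\appendix
\section{Proofs}

\subsection{Proofs of Lemma \ref{lem:shift} and Proposition \ref{prop:upper}}

The rows of $\wt B$ sum to $\wt\beta$, so $\wt B/\wt\beta$ is stochastic and $\one\T\wt B\T=\wt\beta\one\T$. Let $\wt V\coloneqq V+v\one\T$. Then $\wt V\wt B\T=VB\T+(V\xi+\wt\beta v)\one\T$, and so
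\[
E\wt V-F\wt V\wt B\T=U+\Psi+h\one\T .
\]
This is \eqref{eq:model} for the new parameters, which proves the lemma.

For the proposition, take any admissible $(\beta,P,U)$ that generates the CCPs and any $\wt\beta\in(\beta,1)$. Choose $\xi\geq0$ with $\one\T\xi=\wt\beta-\beta$, and let $v=(I-\wt\beta F_K)^{-1}F_KV\xi$. The block of $h$ for action $K$ is zero, so $U+h\one\T\in\UU$. Hence $\wt\beta$ is in the identified set. \qed

\subsection{Proof of Lemma \ref{lem:N}}

By the Smith normal form \citep[Chapter VI]{gant}, there is a real $r\times r$ polynomial matrix $D(\lambda)$ with a polynomial inverse such that the last $r-q$ rows of $D(\lambda)A(\lambda)$ vanish and its first $q$ rows are linearly independent over the rational functions. Let $N(\lambda)$ consist of the last $r-q$ rows of $D(\lambda)$. The first two properties follow.

Fix $\lambda_0\in\CC$. The map $a\mapsto aN(\lambda_0)$ on row vectors is injective. Because $N(\lambda_0)A(\lambda_0)=0$, it sends the left null space of $N(\lambda_0)A_1$ into that of $[A_0,A_1]$. We show that it is onto. If $\nu[A_0,A_1]=0$, then the polynomial vector $\nu D(\lambda)^{-1}$ annihilates $D(\lambda)A(\lambda)$ identically. Its first $q$ entries therefore vanish, so $\nu=a(\lambda)N(\lambda)$ for a polynomial vector $a$, and $a(\lambda_0)N(\lambda_0)A_1=0$. Hence
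\[
\rk\bigl(N(\lambda_0)A_1\bigr)=(r-q)-(r-\rk[A_0,A_1])=d . \tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:matrix}}

We use the following fact several times.

\begin{lemma}\label{lem:tri}
Let $J(\lambda)=\sum_jJ_j\lambda^j$ be a polynomial matrix, and let the square matrix $M$ have eigenvalues $\lambda_i$, listed with multiplicity. The linear map $X\mapsto\sum_jJ_jXM^j$ has rank at least $\sum_i\rk J(\lambda_i)$. In particular, it is injective if each $J(\lambda_i)$ has full column rank.
\end{lemma}

\begin{proof}
Write $M=ZM'Z^{-1}$ with $M'$ upper triangular, and let $x_i$ be column $i$ of $XZ$. Column $i$ of $(\sum_jJ_jXM^j)Z$ is $J(\lambda_i)x_i$ plus a linear function of $x_1,\ldots,x_{i-1}$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. The rank of a real map is the same over $\R$ and $\CC$.
\end{proof}

Comparing coefficients in \eqref{eq:factor} gives $H_j=G_{j-1}-G_jB\T$, with $G_{-1}=0$. Hence, for every $m\times m$ matrix $M$,
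\begin{equation}\label{eq:eval}
\sum_jH_jM^j=\sum_jG_j(M-B\T)M^j .
\end{equation}

(a) Let $M=\wt B\T$. Define $\mathcal A(X)\coloneqq A_0X-A_1XM$ and $\mathcal N(X')\coloneqq\sum_jN_jX'M^j$. The identity $N(\lambda)A(\lambda)=0$ says that $N_jA_0=N_{j-1}A_1$ for all $j$, so $\mathcal N\circ\mathcal A=0$. If $(\wt\beta,\wt P)$ is in the identified set, then $Y$ is in the range of $\mathcal A$ by \eqref{eq:sylv}. Thus $\mathcal N(Y)=0$, which is \eqref{eq:solvent}.

If $M$ has no eigenvalue in $\Lambda$, Lemma \ref{lem:tri} gives $\rk\mathcal A\geq mq$ and $\rk\mathcal N\geq m(r-q)$. The range of $\mathcal A$ is then the whole null space of $\mathcal N$. So \eqref{eq:solvent} implies $Y=\mathcal A(\wt V)$ for some $\wt V$. The payoff $\wt U\coloneqq E\wt V-F\wt VM-\Psi$ satisfies \eqref{eq:model} and $R\wt U=C$.

(b) If $\wt B$ solves \eqref{eq:solvent} and has spectral radius below one, then \eqref{eq:eval}, Assumption \ref{as:rank}, and Lemma \ref{lem:tri} give $\wt B=B$. The rows of $B$ sum to $\beta$, and $P=B/\beta$ if $\beta>0$. Under the last condition of (b), $\mathcal A$ is injective at $M=B\T$. Then \eqref{eq:sylv} determines $V$, and \eqref{eq:model} determines $U$. \qed

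\subsection{Proof of Proposition \ref{prop:main}}

The proof uses Lemma \ref{lem:ax}, which is proved in the next subsection. After discarding a null set, we may assume that $\beta>0$, that $P$ has positive entries, and that $B$ has no eigenvalue in $\Lambda$. For the last property, note that for each $\lambda\in\Lambda$, $\det(\lambda I-\beta P)$ is a polynomial in $(\beta,P)$ that is nonzero at $P=I$, $\beta\neq\lambda$. In particular, $\beta\notin\Lambda$.

\paragraph{A dimension count.} Let $\mathcal K\subset\CC^m$ be a subspace of dimension less than $d$. We claim that, for almost all parameters,
\begin{equation}\label{eq:inj}
G(\lambda)\text{ is injective on }\mathcal K\text{ for every }\lambda\in\CC .
\end{equation}
This is trivial if $\mathcal K=\{0\}$. Otherwise, consider the algebraic set
\[
\{(\lambda,[\xi],X)\in\CC\times\mathbb P(\mathcal K)\times\CC^{n\times m}:N(\lambda)A_1X\xi=0\},
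\]
where $\mathbb P(\mathcal K)$ is projective space. By Lemma \ref{lem:N}, its fiber over each $(\lambda,[\xi])$ is a linear space of dimension $nm-d$. Its dimension is thus at most $\dim\mathcal K+nm-d<nm$. Its projection on $\CC^{n\times m}$ therefore lies in the zero set of a nonzero polynomial. On real matrices, the squared modulus of this polynomial is a nonzero real polynomial. Lemma \ref{lem:ax} gives \eqref{eq:inj}.

\paragraph{Part (a).} Take $\mathcal K=\CC^m$. Then \eqref{eq:inj} implies Assumption \ref{as:rank}, and Proposition \ref{prop:matrix}(b) gives the claims.

\paragraph{Part (b).} Take $\mathcal K=\{\xi:\one\T\xi=0\}$, which has dimension $m-1$. For almost all parameters, \eqref{eq:inj} holds. Also, $G(0)$ has rank $m$, by Lemma \ref{lem:ax} applied to the sum of the squared $m\times m$ minors of $N(0)A_1V$. Hence $G(\lambda)$ has rank below $m$ at only finitely many $\lambda$.

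Let $(\wt\beta,\wt P)$ be in the identified set. Put $M=\wt B\T$ and $X=M-B\T$, so that $\sum_jG_jXM^j=0$ by \eqref{eq:eval}. Both $M$ and $B\T$ map $\mathcal K$ into itself, because $\one\T M=\wt\beta\one\T$ and $\one\T B\T=\beta\one\T$. Restrict $G$, $X$, and $M$ to $\mathcal K$. Lemma \ref{lem:tri} and \eqref{eq:inj} show that $X$ vanishes on $\mathcal K$. So $X=\xi\one\T$ for some $\xi$, with $\one\T\xi=\wt\beta-\beta$. Since $\one\T M^j=\wt\beta^j\one\T$, we obtain $G(\wt\beta)\xi=0$.

If $\xi=0$, then $(\wt\beta,\wt P)=(\beta,P)$. Otherwise $\wt\beta$ is one of finitely many values. By \eqref{eq:inj}, the two equations $G(\wt\beta)\xi=0$ and $\one\T\xi=\wt\beta-\beta$ determine $\xi$, and hence $\wt B$. Because $G(0)$ is injective, $\wt\beta\neq0$, so $\wt P$ is determined as well.

\paragraph{Part (c).} Let $\Theta(\beta,V)$ be the sum of the squared $(d+1)\times(d+1)$ minors of the matrix that stacks $N(\beta)A_1V$ and $\one\T$. For each $\beta$, Lemma \ref{lem:N} lets us choose $V$ so that the row space of $N(\beta)A_1V$ is any given $d$-dimensional subspace of $\R^m$. Since $d<m$, we can choose one that omits $\one\T$. So $\Theta(\beta,\cdot)$ is nonzero. By Lemma \ref{lem:ax}, for almost all parameters $G(\beta)$ has rank $d$ and has a null vector whose entries sum to one.

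The rank of $G(\lambda)$ never exceeds $d$, so it equals $d$ near $\beta$, and the null space varies continuously there. Hence there is a continuous real $\eta(\lambda)$ with $G(\lambda)\eta(\lambda)=0$ and $\one\T\eta(\lambda)=1$ for real $\lambda$ near $\beta$. For $\wt\beta$ near $\beta$, set $\xi=(\wt\beta-\beta)\eta(\wt\beta)$. Then $B+\one\xi\T$ has positive entries and $\wt\beta\notin\Lambda$. The null space of $N(\wt\beta)$ is thus the range of $A(\wt\beta)$, and it contains $A_1V\xi$. Choose $v$ with $A(\wt\beta)v=A_1V\xi$. In Lemma \ref{lem:shift} we then have $Rh=0$, so $U+h\one\T\in\UU$. Therefore $\wt\beta$ is in the identified set.

\paragraph{A model with $d=m$ and two solutions.} Let $K=2$, with individual states $o$, $s_1,\ldots,s_m$, and $t_0,\ldots,t_m$. Action 1 leads from $s_i$ to $t_i$, both actions lead from $t_1$ to $t_0$, and every other move leads to $o$. The restrictions are $u_2=0$ and $u_1(s_i,w)=0$ for all $i$ and $w$. Let $R_1$ select the states $s_i$. By \eqref{eq:dnorm}, $d=m$.

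Define the row vectors $W_j\coloneqq V(t_j,\cdot)-V(o,\cdot)$. At $o,t_0,\ldots,t_m$, the action does not affect the transition, and the expected flow $\log(1+e^{u_1})$ can be any positive number. So for any $(\beta,P)$, the values at these states fill an open set, and $W_0,\ldots,W_m$ can be arbitrary. At $P=I$ and $\beta>0$, we have $V(s_i,w)=\beta V(o,w)+\log(1+e^{\beta W_i(w)})$. Each of these is nonlinear in a different free coordinate, so the model is nondegenerate.

In Lemma \ref{lem:shift}, take $v=(I-\wt\beta F_2)^{-1}F_2V\xi$. The blocks of $h$ are then $h_2=0$ and $h_1=-(F_1-F_2)(I-\wt\beta F_2)^{-1}V\xi$. The new payoff is admissible if $\Gamma(\wt\beta)\xi=0$, where
\[
\Gamma(\lambda)\coloneqq R_1(F_1-F_2)(I-\lambda F_2)^{-1}V
\]
has rows $W_1+\lambda W_0,W_2,\ldots,W_m$. Fix a positive $P$ and $0<\beta<\beta'<1$, and choose $U$ so that $\Gamma(\lambda)=\mathrm{diag}(\lambda-\beta',1,\ldots,1)$. At all nearby parameters, the affine function $\det\Gamma(\lambda)$ has a root $\wt\beta$ near $\beta'$. The null vector with $\one\T\xi=\wt\beta-\beta$ is near $(\beta'-\beta,0,\ldots,0)\T$, so $B+\one\xi\T$ is positive. Thus $\wt\beta\neq\beta$ is in the identified set. \qed

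\subsection{Proof of Lemma \ref{lem:ax}}

We use the following case of Theorem 3 of \citet{ax}. Let $f_1,\ldots,f_s$ be real analytic functions on a connected open subset of a Euclidean space, such that no nontrivial rational linear combination of them is constant. Let $\rho$ be the maximal rank of their Jacobian. Then
\begin{equation}\label{eq:ax}
\trdeg_{\R}\R(f_1,\ldots,f_s,e^{f_1},\ldots,e^{f_s})\geq s+\rho ,
\end{equation}
where $\trdeg$ is the transcendence degree. Call a subset of an affine space \emph{Zariski dense} if every polynomial that vanishes on it vanishes on the whole space.

\paragraph{Step 1: setup.} Fix the pair $(\beta,P)$ in Assumption \ref{as:logit}(b). Define the affine map $\chi(U,X)\coloneqq U-EX+FXB\T$ on $\UU\times\R^{n\times m}$. The logit Bellman equation says that $X=V(U)$ if and only if
\begin{equation}\label{eq:norm}
\sum_k\exp\chi_k(U,X)(x)=1\quad\text{for every }x=(y,w).
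\end{equation}
At a solution, the Jacobian of the left side in $X$ is $-(I-\beta Q)$ for a stochastic matrix $Q$, so it is invertible. Hence $V(U)$ is real analytic. So are the log CCPs $f(U)\coloneqq\chi(U,V(U))$ and the CCPs $p=e^f$.

Let $\mathcal S$ be the affine space defined by all identities $\sum_i\nu_if_i=\text{constant}$, with integer $\nu_i$, that hold on $\UU$. Put $s=\dim\mathcal S$. Let $\mathcal L$ be the intersection of $\mathcal S$ with the range of $\chi$. It is an affine space that contains $f(\UU)$. Let $\rho$ be the maximal rank of the derivative of $f$, and let $\tau=\trdeg_\R\R(p)$.

A maximal set of components of $f$ that are rationally independent modulo constants has $s$ elements, and its Jacobian has maximal rank $\rho$. So \eqref{eq:ax} gives
\begin{equation}\label{eq:ax2}
\trdeg_\R\R(f)\geq s+\rho-\tau .
\end{equation}

\paragraph{Step 2: $\dim\mathcal L\leq s+\rho-\tau$.} Let $\mathcal I$ be the ideal of real polynomials that vanish on $p(\UU)$. It is prime, because analytic functions on $\UU$ form an integral domain, and its variety has dimension $\tau$. Fix $U^0\in\UU$ and $p^0=p(U^0)$. The Zariski tangent space at $p^0$ is the common null space of the gradients at $p^0$ of the members of $\mathcal I$, and its dimension is at least $\tau$. Divide its vectors componentwise by $p^0$, and call the resulting space $\mathcal T$.

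Each identity that defines $\mathcal S$ exponentiates to a binomial in $\mathcal I$. Differentiating it gives $\sum_i\nu_i\eta_i=0$ for $\eta\in\mathcal T$. So $\mathcal T$ lies in the direction space of $\mathcal S$. The polynomials $\sum_kp_k(x)-1$ also belong to $\mathcal I$, so
\begin{equation}\label{eq:tan}
\sum_kp^0_k(x)\eta_k(x)=0\quad\text{for all }x\text{ and all }\eta\in\mathcal T .
\end{equation}
Suppose $\eta\in\mathcal T$ also lies in the direction space of $\mathcal L$. Then $\eta=\dot U-E\dot X+F\dot XB\T$ for some direction $\dot U$ of $\UU$ and some $\dot X$. Equation \eqref{eq:tan} is now the linearization of \eqref{eq:norm}. It forces $\dot X$ to be the derivative of $V$ at $U^0$ in direction $\dot U$, so $\eta$ is in the range of the derivative of $f$. Thus $\mathcal T$ and the direction space of $\mathcal L$ meet in dimension at most $\rho$. Both lie in a space of dimension $s$, so $\tau+\dim\mathcal L-s\leq\rho$.

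\paragraph{Step 3: density.} By \eqref{eq:ax2} and Step 2, $\trdeg_\R\R(f)\geq\dim\mathcal L$. Hence $f(\UU)$ is Zariski dense in $\mathcal L$. The affine space $\chi^{-1}(\mathcal L)$ is isomorphic to the product of $\mathcal L$ and a vector space, so $\chi^{-1}(f(\UU))$ is Zariski dense in it. By \eqref{eq:norm}, $\chi^{-1}(f(\UU))$ is the graph of $V(\cdot)$.

A polynomial in $X$ that vanishes on $V(\UU)$ therefore vanishes on the projection of $\chi^{-1}(\mathcal L)$ on $\R^{n\times m}$. This projection is an affine space containing $V(\UU)$. By Assumption \ref{as:logit}(b), it is all of $\R^{n\times m}$. Consequently $\Theta(\beta,V(U))\neq0$ for some $U\in\UU$.

\paragraph{Step 4: conclusion.} Now let $(\beta,P)$ vary. The function $\Theta(\beta,V(\beta,P,U))$ is continuous on the convex parameter space and real analytic on its relative interior, by the implicit function theorem. By Step 3 and continuity, it is not identically zero on the interior. The zero set of such a function has measure zero. \qed

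\subsection{Proof of Lemma \ref{lem:nondeg}}

We first show that functions $t\mapsto\log(1+e^{a+bt})$, with $b\neq0$ and pairs $(a,b)$ distinct up to sign, are linearly independent modulo affine functions. This is a version of a lemma of \citet{suss}. The derivative of each is meromorphic, with poles at $(-a+(2j+1)\pi i)/b$ for $j\in\mathbb Z$. In a nontrivial combination, take a term with the largest $|b|$. Its pole at $-a/b+\pi i/|b|$ is shared by no other term, so the combination is not affine.

(i) Take $\beta=0$. Along the line, $V(x)$ equals $\log(1+e^{a_x+b_xt})$ plus an affine function of $t$. So no nontrivial combination of the $V(x)$ is constant.

(ii) Take $P=I$. The regimes then decouple and $\UU$ is a product across regimes, so we may assume $m=1$. Fix $s_0$. The vectors $f(s_0,z)$ are distinct and each sums to zero, so they remain distinct when coordinate $s_0$ is deleted. Hence there is a vector $\gamma$, with $\gamma(s_0)=0$ and $\gamma(s)>0$ otherwise, for which the numbers $a_z=f(s_0,z)\T\gamma$ are distinct. Set
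\[
u_1(s_0)=t,\qquad u_1(s)=\gamma(s)/\beta\ \ (s\neq s_0),\qquad u_k=-1/\beta\ \ (1<k<K),\qquad u_K=0 .
\]
As $\beta\downarrow0$ with $t$ fixed, $\beta V$ stays bounded, and the Bellman equation gives $\beta V(s,z)\to\gamma(s)$. Regard $\gamma$ as a function of $y$. Using the Bellman equation again,
\[
V(s,z)-\gamma(s)/\beta\to(F_1\gamma)(s,z)\ \ (s\neq s_0),\qquad
V(s_0,z)\to(F_K\gamma)(s_0,z)+\log(1+e^{a_z+t}).
\]
So the difference between the value functions at two values of $t$ converges to a vector supported on $\{s=s_0\}$. By the first paragraph, finitely many of these limits span all such vectors. Collecting them over $s_0$ gives a finite family that spans $\R^n$. The corresponding differences therefore span $\R^n$ for all small $\beta>0$. \qed

\subsection{Proof of Proposition \ref{prop:single}}

\paragraph{Step 1: asymptotes.} This step holds for any shock distribution with finite mean. Since $V$ is bounded, $v_1-v_k\to\infty$ as $z\to\infty$, for each $k\neq1$, $y$, and $\omega$. Hence $\psi_1=\mathbb E\max_k\{v_k-v_1+\varepsilon_k\}$ converges to $\mathbb E\varepsilon_1$. Up to constant vectors, \eqref{eq:rel} gives
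\[
V-g_1=\psi_1+\beta F_1\int(V-g_1)\,P(\omega,d\omega').
\]
Along any sequence $z\to\infty$, let $e(\omega)$ be the upper limit of the bounded quantity $\osc(V-g_1)$. Fatou's lemma gives $e(\omega)\leq\beta\int e(\omega')P(\omega,d\omega')$, so $e=0$. In the same way, $\osc(V-g_K)\to0$ as $z\to-\infty$.

Write $\Delta_k(z)\coloneqq(v_k-v_K)(\cdot,z,\omega_0)$, $a_k\coloneqq(\alpha_k-\alpha_K)(\omega_0)$, and $b_k\coloneqq(\zeta_k-\zeta_K)(\omega_0)$. By dominated convergence, $\Delta_k(z)-b_kz\one$ has the limits
\[
\ell_k^+=a_k\one+c_k-c_K+\beta(F_k-F_K)g_1,\qquad
\ell_k^-=a_k\one+c_k-c_K+\beta(F_k-F_K)g_K
\]
as $z\to\infty$ and $z\to-\infty$. Let $W\coloneqq g_1-g_K+a_1\one/(1-\beta)$. Using $c_k=(I-\beta F_k)g_k$, we obtain
\begin{equation}\label{eq:W}
\ell_1^+=(I-\beta F_K)W,\qquad \ell_1^-=(I-\beta F_1)W,\qquad \ell_k^+-\ell_k^-=\beta(F_k-F_K)W .
\end{equation}
The first two equations give \eqref{eq:parity}, with $\ell^\pm=\ell_1^\pm$.

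\paragraph{Step 2: the asymptotes determine $\beta$ if $W$ is not constant.} Suppose $(\wt\beta,\wt W)$ also solves \eqref{eq:W}, and let $Z=\beta W-\wt\beta\wt W$. The third equation gives $F_kZ=F_KZ$ for all $k$, so $Z$ is constant by Assumption \ref{as:single}(b). The first gives $W-\wt W=F_KZ=Z$. Therefore
\[
(\beta-\wt\beta)W=Z-\wt\beta(W-\wt W)=(1-\wt\beta)Z
\]
is constant. It follows that $\wt\beta=\beta$.

\paragraph{Step 3: analyticity in the logit model.} Let $\bar\zeta$ bound $\zeta_1-\zeta_K$, and consider complex $z$ with $|\mathrm{Im}\,z|<(1-\beta)\pi/(2\bar\zeta)$. Iterate the recursion for relative values from $V=0$. We show by induction that each iterate is holomorphic in $z$ on this strip and satisfies
\[
\osc(\mathrm{Im}\,V)\leq\pi/2,\qquad \osc(\mathrm{Re}\,V)\leq\bar V\coloneqq\frac{\max_k\osc(c_k)+\log2}{1-\beta}.
\]
Such an iterate is uniformly bounded, since it vanishes at $y=1$. So its integral in \eqref{eq:rel} is holomorphic. For fixed $(z,\omega)$, the numbers $\mathrm{Im}\,v_k(y)$, over all $k$ and $y$, lie in one interval of length at most $(1-\beta)\pi/2+\beta\pi/2=\pi/2$.

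The sum $\sum_ke^{v_k-v_K}$ thus has real part at least one, and $v_K+\log\sum_ke^{v_k-v_K}$ is holomorphic with the principal logarithm. Its imaginary part stays in the same interval, because a sector of angle $\pi/2$ is convex. The modulus of a sum of numbers in this sector lies between $2^{-1/2}$ and $1$ times the sum of their moduli. So the real part lies below $\log\sum_ke^{\mathrm{Re}\,v_k}$ by an amount in $[0,\frac12\log2]$. Its oscillation in $y$ is at most $\max_k\osc(c_k)+\beta\bar V+\log2=\bar V$. Subtracting the value at $y=1$ completes the induction.

The iterates converge for real $z$. By Vitali's theorem, their limit is holomorphic on the strip. Hence each $\Delta_k$ is real analytic on $\R$.

\paragraph{Step 4: part (a).} In the logit model, $\Delta_k=\log(p_k/p_K)$. Two structures that satisfy Assumption \ref{as:single} and have the same CCPs on an interval have the same $\Delta_k$ on $\R$, by Step 3. They therefore have the same $b_k$ and $\ell_k^\pm$. If $g_1-g_K$ is not constant, neither is $W$, and Step 2 gives the same $\beta$.

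Let $K=2$. If $W$ is not constant, neither is $\ell_1^+$. Then $\Delta_1$ depends on $y$ for large $z$, and by analyticity it does so somewhere in $\mathcal Z$. If $W$ is constant, then $c_k-(I-\beta F_k)g_1$ is constant for $k=1,2$. So $V=g_1-g_1(1)\one$ solves the recursion, and $\Delta_1(z)=(a+b_1z)\one$ for some number $a$. These CCPs do not depend on $y$. They are generated by $c_1=c_2=0$ and $\alpha_1-\alpha_2=a$ with any discount factor.

\paragraph{Step 5: part (b).} Now $p_1=\Phi(\Delta)$, where $\Delta\coloneqq\Delta_1$. The function $\Delta$ is continuous in $z$, because $V$ is a uniform limit of continuous iterates. Each component maps $\R$ onto $\R$, because $\Delta-b_1z\one$ is bounded and $b_1>0$.

Let $y$ and $y'$ be the two states in the statement. Their continuation values coincide, so $\Delta(y,z)-\Delta(y',z)=\kappa$ for a number $\kappa\neq0$. Hence $\ell_1^+$ is not constant, and neither is $W$.

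Consider a second structure with the same CCPs, marked by tildes. Its $\wt\kappa$ has the sign of $\kappa$. After multiplying its payoffs and shocks by a positive number, we may assume $\wt\kappa=\kappa$. The continuous map $\phi\coloneqq\wt\Phi^{-1}\circ\Phi$ satisfies $\wt\Delta=\phi(\Delta)$ componentwise. Therefore $\phi(t+\kappa)=\phi(t)+\kappa$ for all $t$, so $\phi(t)-t$ is periodic and bounded. Boundedness implies $\wt b_1=b_1$. By Step 1, $\phi(t)-t$ then has a limit as $t\to\infty$. A periodic function with a limit is constant, say equal to $\mu$.

Thus $\wt\Phi$ is a translate of $\Phi$, and $\wt\ell_1^\pm=\ell_1^\pm+\mu\one$. The pair $(\wt\beta,\wt W-\mu\one/(1-\wt\beta))$ solves \eqref{eq:W}, and Step 2 gives $\wt\beta=\beta$. \qed

\end{document}
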